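# TS-RSR is rate-optimal for noise-free batch optimization of rough Matérn processes, and batch Thompson sampling is not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch rule TS-RSR of Ren and Li is designed to avoid the redundant evaluations of batch Thompson sampling, yet its regret bound is the same. We determine what the design gains. For exact evaluations of a periodic Matérn process of smoothness $0<\nu<2$ in dimension $d$, we find the exponent of the expected simple regret of both methods after a fixed number $T$ of rounds of $m$ evaluations. TS-RSR attains $m^{-T\nu/d}$ up to logarithmic factors, which no algorithm can improve. Batch Thompson sampling attains $m^{-\min\{T\nu/d,\,1+\nu/d\}+o(1)}$, so its exponent stops growing after $1+d/\nu$ rounds. The proof shows that the regret-to-sigma ratio grows to at least about $m^{\nu/d}$ within each batch, and that the uncertainty at the maximizer contracts by this factor.

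## 1. Introduction

In batch Bayesian optimization (BO), an algorithm seeks the maximum $f^*$ of a random function $f$ on a domain $\mathcal X$. It has $T$ rounds. In round $t$ it commits to $m$ points $x_{t,1},\dots,x_{t,m}$ before seeing any of their values. We measure performance by the expectation of the simple regret
$$S_{T,m}=\min_{t\le T,\ i\le m}\big(f^*-f(x_{t,i})\big).$$
Our interest is in few rounds, large batches and exact evaluations, under the following prior.

**Assumption 1 (periodic Matérn model).** The domain is $\mathcal X=(\mathbb R/\mathbb Z)^d$, and $f$ is the centered Gaussian process with covariance $\sum_{j\in\mathbb Z^d}\lambda_je^{2\pi \mathrm i j\cdot(x-y)}$. Here
$$\lambda_j=\langle j\rangle^{-2s},\qquad \langle j\rangle=(\omega^2+4\pi^2\|j\|_2^2)^{1/2},\qquad s=\nu+d/2,$$
with $\omega>0$ and $0<\nu<2$.

Ren and Li [18] proposed filling each slot of a batch by minimizing a ratio of sampled regret to remaining uncertainty. Their rule, TS-RSR, usually outperformed batch Thompson sampling (TS) in experiments that used noise level $10^{-3}$ and, in most cases, $\nu=3/2$. They attribute this to less redundant batches. Their theorem, however, only matches the bound for batch TS. This suggests a question.

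> **Does the regret-to-sigma ratio give a faster rate of convergence than Thompson sampling, and could any other rule be faster still?**

We answer both parts.

First, TS-RSR gains a factor $m^{\nu/d}$ in every round, up to logarithms, and this is optimal. It needs no tuning and no knowledge of $T$.

Second, we find the exact exponent of batch TS. It is optimal if and only if $T\le1+d/\nu$. With more rounds, TS-RSR is better by a power of $m$ that grows without bound in $T$.

Finally, we identify the mechanism. In [18], the growth of the ratio within a batch is a cost, controlled by a factor $\rho_m$. We prove that this growth does occur and that it produces the speed-up.

## 2. Related work

For $m=1$, TS-RSR is Kushner's probability-of-improvement rule [13] with a sampled target. Takeno et al. [22] analyzed this rule under the name PIMS, and Baek and Farias [3] studied a similar ratio for bandits.

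Guarantees for batch BO are usually expressed through the information gain [19]. This includes those for batch UCB [7], batch TS [11], TS diversified by determinantal processes [17], TS-RSR [18] and the randomized kriging believer [21]. These results aim to match sequential bounds, and they do not separate diversified batches from TS in rate.

For objectives in a reproducing kernel Hilbert space (RKHS), optimization with few batches is studied in [14, 15]. In that model, Takeno and Iwazaki [24] make the batch cost of TS additive and also treat exact evaluations. They show in [23] that the regret of sequential TS can have polynomial tails.

For exact evaluations of Gaussian sample paths, a fixed grid gives a polynomial rate [9]. Fully sequential methods are much faster, both for smooth paths [6] and for Brownian motion [5, 8]. We study the range between one round and full adaptivity.

Several of our tools have antecedents. Near-optimal sets were bounded in [8] for Brownian motion and in [10, 25] for smooth kernels. Deriving small-gap probabilities from the location of the maximum is an idea of Molchan [16]. Lemma 1 is a finite-range decomposition in the manner of Bauerschmidt [4]. Lemma 3 is a local form of the potential-counting argument used, for example, in [24]. Section 6.2 uses a version of the screening effect of kriging [20].

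## 3. Problem Setup and Preliminaries

Distances are in the supremum norm, and $B(z,h)$ is a closed ball. Functions on $\mathcal X$ are also viewed as periodic functions on $\mathbb R^d$. The maximizer $x^*$ is almost surely unique [12, Lemma 2.6]. We write
$$\Delta(x)=f^*-f(x),\qquad \alpha=\nu/d<2,\qquad \delta=m^{-3T}.$$

Observations carry independent Gaussian noise of standard deviation $\sigma_n\ge0$. Let $\mathcal F_t$ be the history after $t$ rounds, and let $\mathbb P_t,\mathbb E_t$ denote conditioning on it. The posterior mean and standard deviation are $\mu_t$ and $\sigma_t$, and $\hat x_t$ is a maximizer of $\mu_t$. We write $\sigma_t(x\mid A)$ for the standard deviation after also evaluating the set $A$. The RKHS norm is given by $\|u\|^2=\sum_j|\hat u_j|^2/\lambda_j$.

Throughout, $T$ is fixed and $m$ is large. We use these conventions.

- Constants $c,C$ may depend on the prior, on $T$ and on other constants, but not on the algorithm.
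- The symbol $\ell$ denotes a factor $(\log m)^C$, which may change between occurrences.
- A quantity is *polynomial* if it is at least $m^{-C}$.
- *With high probability* (w.h.p.) means with failure probability $O(m^{-A})$ for every $A$.
- We fix $\theta=\min(\nu,1)/2$ and a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and vanishes outside $(-2,2)^d$.

We need two classical facts.

**(G1)** Let $G$ be a continuous centered Gaussian process on a unit cube. Suppose $\operatorname{sd}G(z)\le v$ and $\operatorname{sd}(G(z)-G(z'))\le Mv|z-z'|^\theta$, with $M\ge2$. The Dudley and Borell–TIS inequalities [1] give
$$\mathbb P\big(\sup|G|>v(C\sqrt{\log M}+y)\big)\le2e^{-y^2/2}\qquad(y\ge0).$$
In particular, $\sup|G|\le\ell v$ w.h.p. when $M\le m^C$.

**(G2)** Let $g$ be a centered Gaussian process, let $p\ge2$, and let $u$ have squared norm at most $1/p$ in the RKHS of $g$. The Cameron–Martin formula and Hölder's inequality give, for every measurable $E$,
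$$\mathbb P(g+u\in E)\le e^{1/2}\,\mathbb P(g\in E)^{1-1/p}\le5\big(\mathbb P(g\in E)+e^{-p}\big).$$

The next three lemmas are proved in Appendix A.

**Lemma 1.** For $0<h\le1/4$ one can write $f=g_h+\psi_h$, with independent centered stationary Gaussian terms, so that the following hold.

(a) Values of $g_h$ at distance greater than $h$ are uncorrelated.

(b) For polynomial $h$, w.h.p. $\sup|g_h|\le\ell h^\nu$ and $\sup|\partial^\gamma\psi_h|\le\ell h^{\nu-|\gamma|}$ for $2\le|\gamma|\le d+2$.

(c) Let $\rho\le h$. Suppose $u$ is supported in a ball of radius $2\rho$ and $|\partial^\gamma u|\le M\rho^{-|\gamma|}$ for $|\gamma|\le d+2$. Then $u$ has norm at most $CM\rho^{-\nu}$ in the RKHS of $g_h$ and in that of $f$.

For $B=B(z,h)$ with $h\le1$, let $\Pi_Bu$ be the affine function that agrees with $u$ at $z,z+he_1,\dots,z+he_d$.

**Lemma 2.**

(a) On $B$, the process $f-\Pi_Bf$ has standard deviation at most $Ch^\nu$. Its increment between $x$ and $y$ has standard deviation at most $Ch^\nu(|x-y|/h)^\theta$.

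(b) If $|f-\Pi_Bf|\le\epsilon$ on $B$, then for $0<w\le1$ and $|y|\le wh$,
$$|\Delta(z+y)-\Delta(z)|\le w\Delta(z)+4\epsilon .$$
For polynomial $h$, w.h.p. this holds for all $z$ with $\epsilon=\ell h^\nu$.

(c) If $x$ is at distance $\rho$ from the evaluated points, then $\sigma_t(x)\ge c\rho^\nu$. If $\sigma_n=0$ and each of the $2^d$ orthants with vertex $x$ contains an evaluated point within distance $h$, then $\sigma_t(x)\le Ch^\nu$.

(d) W.h.p. $|f-\mu_t|\le\ell(\sigma_t+\delta)$ on $\mathcal X$. Given $\mathcal F_t$, the same bound with $C\sqrt{\log m}$ in place of $\ell$ holds with probability at least $1-m^{-3}$.

**Lemma 3.** Let $a$ be polynomial, with $\sigma_n\le a\le r$. Let $W$ be covered by $n$ balls of radius $r^{1/\nu}$. In any batch $x_1,\dots,x_m$, at most $\ell n(r/a)^{1/\alpha}$ indices satisfy both $x_i\in W$ and $\sigma_t(x_i\mid x_1,\dots,x_{i-1})>a$.

## 4. Algorithms and statement of main results

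In slot $i$ of round $t+1$, both algorithms draw an independent posterior sample $\tilde f_{t,i}$ given $\mathcal F_t$. **Batch TS** evaluates its maximizer. **TS-RSR** keeps only the target $\tau_i=\max\tilde f_{t,i}$ and evaluates
$$x_{t+1,i}\in\arg\min_x\ \frac{\tau_i-\mu_t(x)}{\sigma_t(x\mid x_{t+1,1},\dots,x_{t+1,i-1})}.\tag{1}$$
We call the minimum value the *ratio* of the slot.

When $\tau_i>\max\mu_t$, the reciprocal of (1) is continuous, so the rule is well defined even for $\sigma_n=0$. When $\tau_i\le\max\mu_t$, we allow any choice of point. This covers both Algorithm 1 of [18] and the resampling variant used in its experiments.

**Theorem 1.** Let Assumption 1 hold, fix $T\ge1$, and let $0\le\sigma_n\le m^{-10T^2}$. There is a constant $C$ such that the following hold for all large $m$.

(i) TS-RSR satisfies $\mathbb E[S_{T,m}]\le(\log m)^C\,m^{-T\nu/d}$.

(ii) For every algorithm and every $\mathcal F_T$-measurable recommendation $\hat x$, with probability at least $1/2$,
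$$\min\{S_{T,m},\Delta(\hat x)\}\ge(\log m)^{-C}m^{-T\nu/d}.$$

**Theorem 2.** Let Assumption 1 hold, fix $T\ge1$, and let $\sigma_n=0$. As $m\to\infty$, batch TS satisfies
$$\mathbb E[S_{T,m}]=m^{-\min\{T\nu/d,\ 1+\nu/d\}+o(1)}.$$
The lower bound also holds for $\mathbb E[\Delta(\hat x)]$, for every $\mathcal F_T$-measurable $\hat x$.

For $\nu=3/2$ and $d=2$, the exponents of $1/m$ are as follows.

| Rounds $T$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| TS-RSR (optimal) | 0.75 | 1.5 | 2.25 | 3 | 6 |
| Batch TS | 0.75 | 1.5 | 1.75 | 1.75 | 1.75 |

For comparison, the bound of [18] is $\tilde O(\rho_m\sqrt{\gamma_{Tm}/(Tm)})$, where $\gamma_{Tm}$ is the information gain. It does not decay faster than $(Tm)^{-1/2}$. A fixed grid has exponent $\nu/d$ for every $T$. The noise-free bound for batch TS in [24], which concerns the RKHS model, does not decay in $m$ when $T$ is fixed.

**Remark 1.** The separation concerns expected regret, the criterion of [18]. By (7) below, a typical run of batch TS does reach the optimal rate up to logarithms. But with probability at least $m^{-1-o(1)}$, it abandons a better region after the first round and never returns. The expected regret of TS-RSR has no such floor.

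## 5. Proof of Theorem 1

**Reduction of the regret.** It suffices to control the uncertainty at the maximizer, $V_t=\mathbb E[\sigma_t(x^*)]$.

**Lemma 4.** For every algorithm,
$$\mathbb E|f(x^*)-\mu_t(x^*)|\le\ell(V_t+\delta)\qquad\text{and}\qquad\mathbb E[S_{T,m}]\le\ell(V_T+\delta).$$

*Proof.* The first bound follows from Lemma 2(d). By Lemma 2(c), some evaluated point lies at a distance $\rho$ from $x^*$ with $\rho^\nu\le C\sigma_T(x^*)$. Apply Lemma 2(b) with $z=x^*$ and $w=1$, simultaneously for all dyadic $h\ge\delta^{1/\nu}$. This gives $S_{T,m}\le\ell(\sigma_T(x^*)+\delta)$ w.h.p.

In both cases the exceptional event contributes $O(\delta)$ by Cauchy–Schwarz, because $\mathbb E\sup|\mu_t|^2\le\mathbb E\sup|f|^2<\infty$. ∎

**Proof outline.** A single slot with a large ratio forces the uncertainty to be small everywhere, relative to the numerator of (1). We show that such a slot exists in three steps.

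1. At each level of regret, the near-optimal set is small (Section 5.1).
2. No algorithm gets too close to the optimum (Section 5.2). This proves part (ii), and it shows that only $O(\log m)$ levels matter.
3. Each level can absorb only a limited number of slots with a small ratio (Section 5.3).

Section 5.4 turns this into a recursion for $V_t$.

### 5.1. Bounding the near-optimal sets

**Lemma 5.** Let $r_0$ be polynomial. W.h.p., for every $r\ge r_0$, the set $\{\Delta\le r\}$ is covered by $\ell$ balls of radius $r^{1/\nu}$.

*Proof.* By a union bound over dyadic values, it suffices to treat one $r$. We may assume that $r\log^5m$ is less than a small constant, since otherwise $\ell$ such balls cover $\mathcal X$.

Partition $\mathcal X$ into closed cubes of side $\rho$, where $\rho^\nu\asymp r\log^5m$. For a cube $Q$ with center $z$, put $Q^+=B(z,2\rho)$ and $\chi_Q=\chi((\cdot-z)/\rho)$. Let $N$ be the number of cubes that meet $\{\Delta\le r\}$, and let $k=\lceil\log^2m\rceil$.

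For a family $\mathcal S$ of $k$ cubes, define
$$D_{\mathcal S}=\Big\{u:\ \min_{Q\in\mathcal S}\max_Qu>u(x)\ \text{ for all }x\notin\textstyle\bigcup_{Q\in\mathcal S}Q^+\Big\}.$$
A given $u$ belongs to at most $2^{5^dk}$ of these sets. Indeed, among the families with $u\in D_{\mathcal S}$, let $\mathcal S_0$ minimize $\min_{Q\in\mathcal S}\max_Qu$. Every cube of every such family must meet $\bigcup_{Q\in\mathcal S_0}Q^+$, and at most $5^dk$ cubes do so.

If all cubes of $\mathcal S$ meet $\{\Delta\le r\}$, then $f+u_{\mathcal S}\in D_{\mathcal S}$, where $u_{\mathcal S}=2r\sum_{Q\in\mathcal S}\chi_Q$. Lemma 1(c) gives
$$\|u_{\mathcal S}\|\le Ckr\rho^{-\nu}=O(\log^{-3}m).$$
So (G2) applies with $p=kd\log(1/\rho)=O(\log^3m)$. There are at most $e^p$ families. Hence
$$\mathbb E\binom Nk\le5\sum_{\mathcal S}\big(\mathbb P(f\in D_{\mathcal S})+e^{-p}\big)\le10\cdot2^{5^dk}.$$

Since $\binom Nk\ge(N/k)^k$ for $N\ge k$, Markov's inequality gives $\mathbb P(N\ge e2^{5^d}k)\le10e^{-k}$. Each cube is covered by $\ell$ balls of radius $r^{1/\nu}$. ∎

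### 5.2. Bounding the progress of an arbitrary algorithm

We first bound the chance that a point in an unexplored ball is nearly optimal.

**Lemma 6.** Let $h\le1/4$ and $\epsilon$ be polynomial. Let $\psi$ be a deterministic function satisfying the derivative bounds of Lemma 1(b). For every $x$,
$$\mathbb P\Big((g_h+\psi)(x)\ge\max_{B(x,h)}(g_h+\psi)-\epsilon\Big)\le\ell\,(\epsilon/h^\nu)^{1/\alpha}.$$

*Proof.* Put $\rho=h/\ell_1$ and $r=\ell_2\epsilon^{1/\nu}$, for powers $\ell_1,\ell_2$ of $\log m$ chosen below. If $2r>\rho$, the claim is trivial. Otherwise let $P$ be the affine Taylor polynomial of $\psi$ at $x$, and set
$$u=\chi\Big(\frac{\cdot-x}{\rho}\Big)(\psi-P)+2\epsilon\,\chi\Big(\frac{\cdot-x}{r}\Big).$$
By Lemma 1(c), the norm of $u$ in the RKHS of $g_h$ is at most $\ell(\rho/h)^{2-\nu}+C\ell_2^{-\nu}$. Since $\nu<2$, we can choose $\ell_1,\ell_2$ to make this at most $1/\log m$.

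For a function $G$, let $Z(G)$ be the set of $z\in\mathcal X$ such that
$$G(z)>G(z+y)+\nabla\psi(x)\cdot y\qquad\text{whenever }2r\le|y|\le\rho .$$
The event in the lemma implies $x\in Z(g_h+u)$.

Two points of $Z(G)$ cannot be at a distance in $[2r,\rho]$, because their two inequalities would contradict each other. Thus $Z(G)$ meets each cube of side $\rho$ in a set of diameter at most $2r$, and $\operatorname{vol}Z(G)\le C(r/\rho)^d$. By stationarity,
$$\mathbb P(x\in Z(g_h))=\mathbb E\operatorname{vol}Z(g_h)\le C(r/\rho)^d.$$
Now apply (G2) with $p=\log^2m$. ∎

**Lemma 7.** Consider any algorithm, any $0\le t\le T$, any $\mathcal F_t$-measurable point $\hat x$ and any polynomial $\beta\le1$. With probability at least $1-2(t+1)\beta$, the point $\hat x$ and all points of the first $t$ rounds satisfy
$$\Delta>\beta^{(t+1)\alpha}m^{-t\alpha}/\ell .$$

*Proof.* Treat $\hat x$ as an extra round of size one. We construct decreasing deterministic levels $a_j$ such that all points of the first $j$ rounds have $\Delta>a_j$, except with probability $2j\beta$. Start with $a_0=1$.

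Given $a_j$, put $h=(a_j/\ell)^{1/\nu}$. For large enough $\ell$, Lemma 2(b) with $w=1$ shows that w.h.p. every point within $2h$ of $\{\Delta>a_j\}$ has $\Delta>h^\nu$. This handles the new points that lie within $2h$ of an earlier one.

For the other new points, write $f=g_h+\psi_h$. Condition on $\psi_h$, the algorithm's random seed, the noise variables and the first $j$ rounds. The new points are then determined. The law of $g_h$ is its prior conditioned on its values at the earlier points.

If $x$ is farther than $2h$ from all earlier points, then by Lemma 1(a) the restriction of $g_h$ to $B(x,h)$ retains its prior law. On the w.h.p. event that $\psi_h$ satisfies Lemma 1(b), Lemma 6 bounds the conditional probability of $\Delta(x)\le\epsilon$ by $\ell(\epsilon/h^\nu)^{1/\alpha}$.

If the round has $n$ points, take $a_{j+1}=h^\nu(\beta/(n\ell))^\alpha$. A union bound adds at most $\beta$ to the failure probability, and the w.h.p. events add at most another $\beta$. There are $t$ rounds with $n=m$ and one with $n=1$. ∎

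Taking $t=T$ and $\beta=1/(4T+4)$ proves Theorem 1(ii).

### 5.3. Bounding the ratio from below

Fix $t<T$. Let $q\le q'$ be the $3/4$ and $7/8$ quantiles of $f^*$ given $\mathcal F_t$. Call a slot of round $t+1$ *regular* if $q\le\tau_i\le q'$.

Since $\mathbb P_t(f^*\le q)\ge3/4$ and $\mathbb P_t(f(x)\ge\mu_t(x))\ge1/2$, we have
$$\mathbb P_t\big(\Delta(x)\le q-\mu_t(x)\big)\ge1/4\qquad\text{for every }x.\tag{2}$$
In particular, $q\ge\max\mu_t$.

**Lemma 8.** With probability $1-O(\delta)$, we have $q>\max\mu_t$ and some regular slot of TS-RSR has ratio at least $\Psi=m^\alpha/\ell$.

*Proof.* Put $\eta=m^{-6T^2-2T}$. Lemma 7 with $\beta=\delta$ gives $\mathbb P(\Delta(\hat x_t)\le\eta)=O(\delta)$. If $q-\max\mu_t\le\eta$, then (2) gives $\mathbb P_t(\Delta(\hat x_t)\le\eta)\ge1/4$. By Markov's inequality, with probability $1-O(\delta)$,
$$q-\mu_t>\eta\quad\text{on }\mathcal X.\tag{3}$$

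Next consider $W_r=\{x:q-\mu_t(x)\le r\}$ for $r\ge\eta$. Let $E$ be the event of Lemma 5 with $r_0=\eta$, and let $\ell_0$ be its number of balls. Suppose $W_r$ contains more than $8\ell_0$ points at pairwise distances greater than $2r^{1/\nu}$.

By (2), the conditional expectation of the fraction of these points with $\Delta\le r$ is at least $1/4$. So this fraction is at least $1/8$ with conditional probability at least $1/8$, and then $E$ fails. Markov's inequality gives $\mathbb P_t(E^c)<1/8$ w.h.p. Therefore, w.h.p., every $W_r$ is covered by $\ell$ balls of radius $r^{1/\nu}$.

Now fix $1\le\Psi\le m^\alpha$. A regular slot with ratio less than $\Psi$ selects a point $x$ whose standard deviation, given the earlier slots, exceeds $(q-\mu_t(x))/\Psi$.

Group these slots by the value $r\in\{2\eta,4\eta,\dots\}$ with $r/2<q-\mu_t(x)\le r$. Put all slots with $q-\mu_t(x)>1$ into one final group, for which we take $r=1$ and $W=\mathcal X$. By (3), there are $O(\log m)$ groups.

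Apply Lemma 3 to each group with $a=r/(2\Psi)$, which is at least $\sigma_n$. In total, at most $\ell\Psi^{1/\alpha}$ regular slots have ratio less than $\Psi$. For a suitable $\Psi=m^\alpha/\ell$, this is less than $m/10$.

Given $\mathcal F_t$, the slots are regular independently, each with probability at least $1/8$. So w.h.p. at least $m/10$ are regular. ∎

### 5.4. Proof of Theorem 1(i)

The slot supplied by Lemma 8 minimizes (1) over all $x$, and further evaluations only reduce variance. Hence, with probability $1-O(\delta)$,
$$\sigma_{t+1}(x)\le\frac{q'-\mu_t(x)}{\Psi}\qquad\text{for all }x\in\mathcal X.\tag{4}$$

We apply this at $x^*$. Since $\mathbb P_t(f^*\ge q')\ge1/8$,
$$q'-\max\mu_t\le8\,\mathbb E_t(f^*-\max\mu_t)_+\le8\,\mathbb E_t|f(x^*)-\mu_t(x^*)|.$$
Also $\max\mu_t\le\mathbb E_tf^*$. Combining these bounds with Lemma 4 gives
$$\mathbb E[q'-\mu_t(x^*)]\le9\,\mathbb E|f(x^*)-\mu_t(x^*)|\le\ell(V_t+\delta).$$

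The numerator in (4) is always nonnegative, and $\sigma_{t+1}\le C$. Therefore
$$V_{t+1}\le\ell m^{-\alpha}(V_t+\delta)+O(\delta).$$
Since $V_0\le C$ and $\delta\le m^{-T\alpha}$, we obtain $V_T\le\ell m^{-T\alpha}$. Lemma 4 completes the proof. ∎

## 6. Proof of Theorem 2

In this section $\sigma_n=0$ and the algorithm is batch TS. By stationarity, its first batch is an i.i.d. uniform sample, independent of $f$. So Lemma 2(c) gives, w.h.p.,
$$\sup\sigma_1\le\epsilon_1:=\ell m^{-\alpha}.\tag{5}$$

### 6.1. Bounding the regret from above

For $T=1$, (5) and Lemma 4 suffice. For $T\ge2$, put $G_t(a)=\mathbb P(\sigma_t(x^*)>a)$. We claim that for $\delta\le a\le b$,
$$G_{t+1}(a)\le G_t(b)+\frac{\ell}{m}\Big(\frac ba\Big)^{1/\alpha}.\tag{6}$$

Let $X_b=\{\sigma_t\le b\}$. By Lemma 2(d), w.h.p. $|f-\mu_t|\le\ell_0b$ on $X_b$, for some power $\ell_0$ of $\log m$. Define the $\mathcal F_t$-measurable set
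$$W=\Big\{x\in X_b:\ \mu_t(x)\ge\max_{X_b}\mu_t-2\ell_0b\Big\}.$$
If the error bound holds and $x^*\in X_b$, then $x^*\in W\subset\{\Delta\le4\ell_0b\}$. By Lemma 5, we may therefore restrict attention to the $\mathcal F_t$-measurable event that $W$ is covered by $\ell$ balls of radius $b^{1/\nu}$.

Given $\mathcal F_t$, the point $x^*$ and the next batch $x_1,\dots,x_m$ are i.i.d. Thus, for each $i$,
$$\mathbb P_t\big(x^*\in W,\ \sigma_{t+1}(x^*)>a\big)\le\mathbb P_t\big(x_i\in W,\ \sigma_t(x_i\mid x_1,\dots,x_{i-1})>a\big).$$
Averaging over $i$ and applying Lemma 3 proves (6).

Iterate (6) along a geometric progression from $\epsilon_1$ to $a$. This gives
$$G_T(a)\le\frac\ell m\Big(\frac{\epsilon_1}{a}\Big)^{1/((T-1)\alpha)}\qquad(\delta\le a\le\epsilon_1).\tag{7}$$
The resulting bound on $aG_T(a)$ is a power of $a$, so its maximum on $[m^{-T\alpha},\epsilon_1]$ is at an endpoint. The endpoint values are at most $\ell m^{-T\alpha}$ and $\ell m^{-1-\alpha}$. Integrating, and using (5) above $\epsilon_1$, gives
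$$V_T\le\ell\,(m^{-T\alpha}+m^{-1-\alpha}).$$
Lemma 4 now yields the upper bound in Theorem 2.

### 6.2. Bounding the regret from below

The point $\hat x_T$ minimizes expected regret among $\mathcal F_T$-measurable points, which include the best evaluated point. In view of Theorem 1(ii), it remains to prove
$$\mathbb E[\Delta(\hat x_T)]\ge m^{-1-\alpha-o(1)}.$$
We find a hole in the first batch whose chance of containing the maximizer is slightly below $1/m$.

Fix $\kappa\in(0,1/100]$. Constants may now depend on $\kappa$. Define $h$, $h'$ and $R$ by
$$(2h)^d=\frac{\kappa\log m}{m},\qquad h'=h(\log m)^{-1/(2d)},\qquad R=B(0,2Kh),$$
where the constant $K\ge2$ is chosen in Step 2.

**Step 1: a hole in the first batch.** The first batch $A$ misses $B(0,h)$ with probability at least $m^{-2\kappa}$. Given this, the following hold with probability $1-o(1)$.

- The set $A$ meets every cube of side $C_0h$, where $C_0$ does not depend on $K$. This is a union bound over at most $m$ grid cubes, each with expected count at least $2\log m$.
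- The set $A$ meets every cube of side $h'$ contained in $B(0,3Kh)\setminus B(0,h)$. This is a union bound over $O(\sqrt{\log m})$ grid cubes, each with expected count at least $c\sqrt{\log m}$.

By Lemma 2(c), we then have $\sigma_1\le Ch^\nu$ everywhere, $\sigma_1\le Ch'^\nu$ on $R\setminus B(0,2h)$, and $\sigma_1(0)\ge ch^\nu$. So $\sigma_1$ attains its maximum over $R$ at some $x_0\in B(0,2h)$. By the pigeonhole principle, there is a deterministic $v\asymp h^\nu$ such that, with conditional probability at least $c$, also
$$v\le\sigma_1(x_0)\le(1+\kappa)v .$$

Let $\mathbb P'$ be $\mathbb P$ conditioned on all these properties of $A$, which have total probability at least $cm^{-2\kappa}$. Under $\mathbb P'$, the law of $f$ is unchanged and w.h.p. statements remain valid. The second union bound, applied near any fixed $z\notin R$, also gives
$$\mathbb P'\big(\sigma_1(z)\le Ch'^\nu\big)=1-o(1),\quad\text{uniformly in }z.\tag{8}$$

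**Step 2: distant observations do not fill the hole.** We show that, for large $K$,
$$\sigma_1(x_0\mid\mathcal X\setminus R)\ge v/(1+\kappa).\tag{9}$$
A conditional standard deviation at $x_0$ equals the largest value $u(x_0)$ over functions with $\|u\|\le1$ that vanish on the conditioning set. So there is a $u$ vanishing on $A$ with $\|u\|=1$ and $u(x_0)\ge v$.

We use the following sampling inequality [2]. If $s>d/2$ and $u\in H^s((0,1)^d)$ vanishes on a set of sufficiently small fill distance $\rho$, then $\|u\|_{L^2}\le C\rho^s\|u\|_{H^s}$. Here it gives $\|u\|_{L^2}\le Ch^s$.

Let $\varphi=\chi(\cdot/(Kh))$, and let $J$ be the Fourier multiplier $\langle j\rangle^s$, so that $\|u\|=\|Ju\|_{L^2}$. For every $\kappa'>0$,
$$\big|\langle j\rangle^s-\langle j'\rangle^s\big|\le\kappa'\langle j'\rangle^s+C_{\kappa'}|j-j'|^s.$$
Also $\sum_j|\hat\varphi_j|\le C$ and $\sum_j|j|^s|\hat\varphi_j|\le C(Kh)^{-s}$. None of these constants depends on $K$. Young's inequality gives
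$$\|J(\varphi u)-\varphi Ju\|_{L^2}\le C\kappa'+C_{\kappa'}K^{-s}.$$

Choose $\kappa'$ and then $K$ to make this at most $\kappa$. Then $\|\varphi u\|\le1+\kappa$. The function $\varphi u$ vanishes on $A$ and outside $R$, and it equals $u$ at $x_0$. This proves (9).

**Step 3: placing the hole at the critical level.** Put $b=v\sqrt{2\log m}$ and
$$E_0=\big\{|\Delta(0)-(1+10\kappa)b|\le\kappa b\big\}.$$
Since $b\to0$ and $\Delta$ is continuous, with probability $1-o(1)$ some point $z$ has $\Delta(z)=(1+10\kappa)b$. Apply Lemma 2(b) at radius $h/\ell$ with $w=\kappa/2$. It shows that the inequality defining $E_0$ holds throughout a ball around $z$ of volume $h^d/\ell$. By stationarity,
$$\mathbb P'(E_0)\ge h^d/\ell .$$
Conversely, Lemma 5 and stationarity give $\mathbb P'(\Delta(0)\le\ell_1h^\nu)\le\ell h^d$ for any power $\ell_1$ of $\log m$.

Call an event $E$ *negligible* if $\mathbb P'(E\cap E_0)=o(\mathbb P'(E_0))$. We will use the following criterion.

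> (∗) Suppose $Y$ is measurable with respect to a $\sigma$-field $\mathcal G$, and $|Y-\Delta(0)|\le\ell h^\nu$ w.h.p. If $\mathbb P'(E\mid\mathcal G)\le m^{-c}$, then $E$ is negligible.

Indeed, up to w.h.p. exceptions, $E_0$ lies in a $\mathcal G$-measurable event $\{Y\le\ell h^\nu\}$ of probability at most $\ell h^d$. So $\mathbb P'(E\cap E_0)\le\ell m^{-c}h^d$.

By Lemma 2(d), (∗) applies to $\mathcal G=\mathcal F_t$ for $t\ge1$, with $Y=\max\mu_t-\mu_t(0)$. By Lemma 1(b), it also applies to the $\sigma$-field generated by $\psi_H$ for $H=\ell h$, with $Y=\max\psi_H-\psi_H(0)$.

**Step 4: later rounds avoid $R$.** Outside a negligible event, $E_0$ implies the following three statements.

*(A) On $R$, we have $|\Delta-(1+10\kappa)b|\le4\kappa b$.*

Let $B=B(0,2Kh/\kappa)$. Choose $H=\ell h$ so large that, by Lemma 1(b) and $\nu<2$, w.h.p. $|\psi_H-\Pi_B\psi_H|\le h^\nu$ on $B$. The process $g_H-\Pi_Bg_H$ is independent of $\psi_H$ and inherits the bounds of Lemma 2(a). By (G1) with $M=O(1)$, its absolute value exceeds $\kappa b/8$ somewhere on $B$ with probability at most $m^{-c}$.

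By (∗), we may thus assume $|f-\Pi_Bf|\le\kappa b/4$ on $B$. Lemma 2(b) with $w=\kappa$ gives (A). In particular, $x^*\notin R$.

*(B) For $1\le t\le T$, we have $|f-\mu_t|\le\kappa b$ on $R$ and at $\hat x_t$.*

Given $\mathcal F_t$, write $e=f-\mu_t$. Then $e-\Pi_Re$ inherits the bounds of Lemma 2(a), and $\Pi_Re$ interpolates values of standard deviation at most $Ch^\nu$. So (G1) applies to $e$ on $R$ with $M=O(1)$ and standard deviation at most $(1+\kappa)v$. Also $\sigma_t(\hat x_t)\le Ch^\nu$. Now apply (∗).

*(C) For $1\le t\le T$, we have $\sigma_t(x^*)\le Ch'^\nu$ and $|f(x^*)-\mu_t(x^*)|\le\kappa b$.*

The first bound follows from (8), because $A$ is independent of $f$ and $x^*\notin R$. The second then follows from the last part of Lemma 2(d), since $m^{-3}=o(\mathbb P'(E_0))$.

Together, (A)–(C) imply
$$\mu_T(\hat x_T)-\mu_T(x_0)\le(1+16\kappa)b.\tag{10}$$
For each $1\le t\le T$, they also imply the $\mathcal F_t$-measurable statement
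$$\text{some }x'\text{ has }\ \sigma_t(x')\le Ch'^\nu\ \text{ and }\ \mu_t(x')\ge\max_R\mu_t+(1+4\kappa)b.\tag{11}$$

Suppose (11) holds. A posterior sample $\mu_t+\tilde e$ has its maximum in $R$ only if $\tilde e(x')\le-\kappa b$ or $\sup_R\tilde e\ge(1+3\kappa)b$. The first event has superpolynomially small probability. By (G1), applied as in (B), the second has probability at most
$$2\exp\Big(-\tfrac12\Big(\tfrac{1+3\kappa}{1+\kappa}\sqrt{2\log m}-C\Big)^2\Big)\le m^{-1-2\kappa}.$$

So, given $\mathcal F_t$, the probability that (11) holds and round $t+1$ visits $R$ is at most $m^{-\kappa}$. By (∗), this event is negligible.

**Step 5: conclusion.** With $\mathbb P'$-probability at least $h^d/\ell$, rounds $2,\dots,T$ avoid $R$, inequality (10) holds, and $\hat x_T\notin R$ by (11). These three conditions define an $\mathcal F_T$-measurable event.

On this event, $f(x_0)-f(\hat x_T)$ is conditionally Gaussian. Its mean is at least $-(1+16\kappa)b$, and by (9) its standard deviation is at least $v/(1+\kappa)$. It therefore exceeds $v$ with conditional probability at least $m^{-1-40\kappa}$.

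Removing the conditioning in $\mathbb P'$ shows that the origin belongs to
$$U=\Big\{z:\ \max_{B(z,2h)}f\ge f(\hat x_T)+v\Big\}$$
with probability at least $h^dm^{-1-43\kappa}$. The same argument applies at every center, so $\mathbb E\operatorname{vol}U\ge h^dm^{-1-43\kappa}$.

By (5) and Lemma 2(d), $\Delta(\hat x_T)\le\ell h^\nu$ w.h.p. Lemma 5 then gives $\operatorname{vol}U\le\ell h^d$ w.h.p. Hence
$$\mathbb P(\Delta(\hat x_T)\ge v)\ge\mathbb P(U\ne\emptyset)\ge m^{-1-44\kappa}.$$
Since $v\ge m^{-\alpha}$ for large $m$, and $\kappa$ can be taken arbitrarily small, Theorem 2 follows. ∎

## 7. Conclusion

For rough periodic Matérn priors with exact evaluations, TS-RSR has the optimal exponent for every fixed number of rounds. Batch TS has it only up to $1+d/\nu$ rounds. The difference comes from (4), which controls the uncertainty at every point, including points too unlikely for any Thompson sample to select.

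We have not treated domains with a boundary, smoothness $\nu\ge2$, noise of constant size, or a number of rounds that grows with $m$.

## Appendix A. Useful results for Theorems 1 and 2

### A.1. Proof of Lemma 1

Let $\zeta\ge0$ be a nonzero smooth radial function on $\mathbb R^{d+1}$, supported in the Euclidean ball of radius $1/2$. Define $w$ by $w(\|\xi\|_2)=\hat\zeta(\xi)^2$. Then $w$ is nonnegative and rapidly decreasing, and $w(0)>0$. Normalize $\zeta$ so that $\int_0^\infty y^{2s-1}w(y)\,dy=1$. Then
$$\lambda_j=\int_0^\infty y^{2s-1}w(y\langle j\rangle)\,dy.$$

Let the covariance of $g_h$ have Fourier coefficients $\lambda_j^h$, given by the part of this integral over $[0,h]$. Let $\psi_h$ take the remainder. For every $p$,
$$\lambda^h_j\asymp\min(h,\langle j\rangle^{-1})^{2s},\qquad\lambda_j-\lambda_j^h\le C_p\langle j\rangle^{-2s}(1+h\langle j\rangle)^{-p}.\tag{12}$$

(a) The function $\xi\mapsto w(y\|\xi\|_2)$ is the Fourier transform of a function on $\mathbb R^{d+1}$ supported within distance $y$ of the origin. Set $\xi=(\omega,2\pi j)$ and integrate out the first spatial coordinate. This shows that the numbers $w(y\langle j\rangle)$ are the Fourier coefficients of a function supported in $B(0,y)$. Integrate over $y\le h$.

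(b) Summing (12), and using $\theta<\nu<2$, gives
$$\operatorname{sd}g_h\le Ch^\nu,\qquad\operatorname{sd}(g_h(x)-g_h(y))\le Ch^{\nu-\theta}|x-y|^\theta,\tag{13}$$
$$\operatorname{sd}(\partial^\gamma\psi_h)\le C_\gamma h^{\nu-|\gamma|}\qquad(|\gamma|\ge2).\tag{14}$$
Now apply (G1).

(c) By (12), $1/\lambda_j\le1/\lambda_j^h\le C\rho^{-2s}(1+\rho|j|)^{2(d+2)}$. Parseval's identity bounds both squared norms by $CM^2\rho^{d-2s}=CM^2\rho^{-2\nu}$. ∎

### A.2. Proof of Lemma 2

Summing the $\lambda_j$ gives $\operatorname{sd}(f(x)-f(y))\le C|x-y|^\theta$. The same bound holds under every posterior.

(a) For $h>1/4$, this Hölder bound suffices. Otherwise let $P$ be the affine Taylor polynomial of $\psi_h$ at $z$. By (13) and (14), $u=f-P$ satisfies both claimed bounds on $B$. So does $\Pi_Bu$, which interpolates $d+1$ values of $u$. Finally, $f-\Pi_Bf=u-\Pi_Bu$.

(b) The affine function $L=f^*-\Pi_Bf$ is within $\epsilon$ of $\Delta$, so $L\ge-\epsilon$ on $B$. Evaluating it at $z\pm y/w$ gives
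$$|L(z+y)-L(z)|\le w(L(z)+\epsilon)\le w(\Delta(z)+2\epsilon).$$
This proves the inequality. The w.h.p. statement follows from (a) and (G1), with $z$ included in the index.

(c) The function $u=\chi(2(\cdot-x)/\rho)$ vanishes at the evaluated points. So $\sigma_t(x)\ge u(x)/\|u\|\ge c\rho^\nu$ by Lemma 1(c), and noise only increases $\sigma_t$.

For the second claim, $x$ lies in the convex hull of the $2^d$ given points. The corresponding convex combination reproduces affine functions. By (a), it predicts $f(x)$ with an error of standard deviation at most $Ch^\nu$.

(d) Given $\mathcal F_t$, the process $(f-\mu_t)/(\sigma_t+\delta)$ satisfies (G1) with $v=1$ and $M=C/\delta$. ∎

### A.3. Proof of Lemma 3

We may assume that $a$ is less than the prior standard deviation. Cover $W$ by $Cn(r/a)^{1/\alpha}$ balls $B$ of radius $ca^{1/\nu}$. By Lemma 2(a), we can choose $c$ so that $f-\Pi_Bf$ has standard deviation at most $a/4$ on $B$.

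Suppose $k$ of the counted points lie in one ball, and let $\mathbf K$ be their prior covariance matrix. Conditional variances only increase if we discard all other observations and raise the noise level to $a$. The chain rule for determinants therefore gives $\det(I+a^{-2}\mathbf K)\ge2^k$.

Let $\mathbf K_1$ and $\mathbf K_2$ be the covariance matrices of $\Pi_Bf$ and $f-\Pi_Bf$ at these points. Then $\mathbf K\preceq2\mathbf K_1+2\mathbf K_2$. The matrix $\mathbf K_1$ has rank at most $d+1$ and trace at most $Cm$, while $\operatorname{tr}\mathbf K_2\le ka^2/16$. Hence
$$k\log2\le(d+1)\log(1+Cm/a^2)+k/8,$$
and $k=O(\log m)$. Sum over the balls. ∎
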